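\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\opt}{{\rm opt}}
\newcommand{\eq}{{\rm eq}}
\newcommand{\nei}{{\mathcal{N}_i}}
\newcommand{\cnei}{{\mathcal{N}_i^+}}
\newcommand{\poa}{\ensuremath{{\rm PoA}}}
\newcommand{\Hc}{\mathcal{H}_c}
\newcommand{\Hb}{\mathcal{H}_b}

\title{Budget Balance in Valid Utility Games\\ with Information Sharing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents in a valid utility game observe only their neighbors in a graph, equilibria can be far from optimal. For consistent utilities, the known guarantee is governed by a fractional independence number. We first show that this guarantee is exact on every graph with an edge. We then require the utilities to be budget balanced as well, as the Shapley value is, and again find the exact price of anarchy on every such graph. The two values can be very far apart: on some undirected graphs with $n$ agents, budget balance raises the price of anarchy from $n^{-1+o(1)}$ to at least $1/\mathrm{polylog}(n)$. For undirected graphs, we show that the $o(1)$ term in this construction is optimal up to a constant factor.
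\end{abstract}

\section{Introduction}

One way to control a multiagent system is to give each agent a utility function and let the system settle at an equilibrium. When the welfare function is nondecreasing and submodular, the framework of valid utility games \cite{Vetta} tells the designer which utilities are safe. Each agent must receive at least its marginal contribution, and the agents together must receive at most the welfare. Every equilibrium then attains half of the optimal welfare, provided that all agents observe one another.

Several works remove this last assumption. The greedy algorithm on acyclic information graphs is analyzed in \cite{GS,GAHM}. For resource allocation games in which utilities depend on the number of agents observed on each resource, \cite{SWB,SB} compute the price of anarchy on any network by linear programming. Closest to this paper is the work of Grimsman, Brown, and Marden \cite{GBM}. They show that validity alone is fragile, and they propose \emph{consistent} utilities, under which observing more agents never raises the utility of an action. Such utilities guarantee a fraction $1/(1+\alpha^*(\bar G))$ of the optimum, where $\alpha^*(\bar G)$ is the fractional independence number of the graph of reciprocal links.

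Many familiar consistent utilities have a further property: they are \emph{budget balanced}, meaning that they pay out exactly the welfare. Examples are the Shapley value, the egalitarian solution \cite{Dutta}, and the utilities behind the greedy algorithm. In cost sharing, these are the budget-balanced cross-monotonic methods \cite{Sprumont,MS}. With full information, budget balance does not improve the guarantee of $1/2$. We ask whether it matters under information sharing constraints:
\begin{enumerate}
\item What is the exact guarantee for consistent utilities, with and without budget balance?
\item How much can budget balance improve that guarantee?
\end{enumerate}

Theorem~\ref{thm:exact} settles the first question for every graph with an edge. Without budget balance, the bound of \cite{GBM} is exact. With it, $\alpha^*(\bar G)$ is replaced by a parameter $\sigma(G)$, defined through the regularity axiom of stochastic choice \cite{BM}.

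Theorems~\ref{thm:sparse}--\ref{thm:limit} concern the second question. Theorem~\ref{thm:sparse} gives graphs with no reciprocal links, in which each agent observes $\Delta$ others and budget balance gains a factor of order at least $\Delta/\log^2\Delta$. No graph of that in-degree allows a gain above $\Delta+1$. Theorem~\ref{thm:dense}, our main construction, gives undirected graphs on which the guarantee rises from $n^{-1+O(1/\log\log n)}$ to at least $1/\mathrm{polylog}(n)$. Theorem~\ref{thm:limit} is a matching converse. Together they show that, for large $n$ and $(\log n)^{40}\le g\le n$, the largest value of $\alpha^*$ among undirected $n$-node graphs with $\sigma\le g$ is $n^{1-\Theta(1/\log g)}$, up to a constant factor. All logarithms are to base $2$.

\section{Model}

We use the model of \cite{GBM}. There is a finite base set $S$ and a set of agents $N=\{1,\dots,n\}$. Agent $i$ selects an action $x_i$ from $X_i\subseteq 2^S$. The function $f:2^S\to\mathbb{R}$ is nondecreasing and submodular, with $f(\emptyset)=0$. For $T\subseteq N$ we write $f(x_T)$ for $f(\cup_{i\in T}x_i)$, and the welfare is $f(x)=f(x_N)$. An optimal profile is denoted $x^\opt$, and we assume $f(x^\opt)>0$.

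For $i\in T$, let $U_i(x_T)=U_i(x_i,x_{T\setminus\{i\}})$ be the utility of agent $i$ when the agents outside $T$ are treated as absent.

\begin{definition}\label{def:game}
A game is a \emph{consistent valid utility game} if, for all profiles $x$ and all $i\in T\subseteq T'\subseteq N$,
\begin{enumerate}
\item $U_i(x_T)\ge f(x_T)-f(x_{T\setminus\{i\}})$,
\item $\sum_{j\in T}U_j(x_T)\le f(x_T)$,
\item $U_i(x_T)\ge U_i(x_{T'})$.
\end{enumerate}
It is \emph{budget balanced} if 2) always holds with equality.
\end{definition}

Let $\Hc$ be the class of consistent valid utility games, and $\Hb\subseteq\Hc$ the budget-balanced ones. For instance, the \emph{priority utilities}
\begin{equation}\label{eq:priority}
U_i(x_T)=f(x_{T\cap\{1,\dots,i\}})-f(x_{T\cap\{1,\dots,i-1\}})
\end{equation}
give a game in $\Hb$ for every $f$. Their sum telescopes, and 1) and 3) follow from submodularity.

\subsection{Graph Constraints}

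Agent $i$ observes the set $\nei\subseteq N\setminus\{i\}$ of its in-neighbors in a directed graph $G$, and $\cnei=\nei\cup\{i\}$. A profile $x^\eq$ is a (pure) equilibrium if $x_i^\eq$ maximizes $U_i(\cdot,x^\eq_\nei)$ over $X_i$ for each $i$. For a class $\mathcal{H}$, the price of anarchy $\poa(\mathcal{H},G)$ is the infimum of $f(x^\eq)/f(x^\opt)$ over all games in $\mathcal{H}$ and all of their equilibria on $G$. Larger values are better.

An edge is \emph{reciprocal} if its reverse is also an edge, and $\bar G$ is the graph of reciprocal edges. We call $G$ \emph{undirected} if $G=\bar G$. The fractional independence number $\alpha^*(\bar G)$ is the maximum of $\sum_i z_i$ over vectors $z\ge0$ that sum to at most $1$ on every clique of $\bar G$. Theorem~2 of \cite{GBM} states that, for every $G$,
\begin{equation}\label{eq:known}
\poa(\Hc,G)\ge\frac{1}{1+\alpha^*(\bar G)}.
\end{equation}

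\section{The Price of Anarchy With and Without Budget Balance}

This section shows that the worst case in both classes comes from dividing a single resource among the agents who select it.

\begin{definition}
A \emph{regular rule} assigns a number $\rho(i,T)\ge0$ to each $i\in T\subseteq N$, so that $\sum_{i\in T}\rho(i,T)=1$ for $T\ne\emptyset$, and $\rho(i,T)\ge\rho(i,T')$ whenever $i\in T\subseteq T'$. The \emph{share number} of $G$ is
\begin{equation}\label{eq:sigma}
\sigma(G)=\max_{\rho\text{ regular}}\ \sum_{i\in N}\rho(i,\cnei).
\end{equation}
\end{definition}

If $\rho(i,T)$ is read as the probability of choosing $i$ from the menu $T$, this is the regularity axiom of \cite{BM}. Two examples are the \emph{uniform rule} $\rho(i,T)=1/|T|$, which shows that $\sigma(G)\ge1$, and the \emph{priority rules}, which give the whole unit to the first member of $T$ in a fixed order. Note that \eqref{eq:sigma} is a finite linear program that involves no welfare function.

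\begin{theorem}\label{thm:exact}
For every graph $G$ with at least one edge,
\begin{align}
\poa(\Hc,G)&=\frac{1}{1+\alpha^*(\bar G)},\label{eq:exactc}\\
\poa(\Hb,G)&=\frac{1}{1+\sigma(G)}.\label{eq:exactb}
\end{align}
\end{theorem}

The two values already differ on the directed $3$-cycle, where $\alpha^*(\bar G)=3$. If $i$ observes $j$, then
\[
\rho(i,\{i,j\})=1-\rho(j,\{i,j\})\le1-\rho(j,N).
\]
Summing over the three edges gives $\sigma(G)\le2$, and a priority rule attains $2$. Budget balance thus raises the price of anarchy from $1/4$ to $1/3$. It does so by forcing the observed agents to receive something, which limits what the observer can claim.

The proof rests on the following reduction to a single resource.

\begin{lemma}\label{lem:reduce}
For every game in $\Hb$ and every profile $x$,
\[
\sum_i U_i(x_\cnei)\le\sigma(G)f(x).
\]
\end{lemma}

\begin{proof}
Utilities are nonnegative by 1) of Definition~\ref{def:game}, so they all vanish if $f(x)=0$. Otherwise, give the welfare that $T$ fails to generate to its first member:
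\[
\rho(i,T)=\frac{U_i(x_T)+\mathbf{1}[i=\min T]\,\big(f(x)-f(x_T)\big)}{f(x)}.
\]
These shares sum to $1$ by budget balance. Each of $U_i(x_T)$, $\mathbf{1}[i=\min T]$ and $f(x)-f(x_T)$ is nonnegative and nonincreasing in $T$. Hence $\rho$ is regular, and $U_i(x_T)\le\rho(i,T)f(x)$.
\end{proof}

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:exact}:}
For a game in $\Hb$,
\begin{align}
f(x^\opt)&\le f(x^\eq)+\sum_i\big[f(x_i^\opt,x^\eq_\nei)-f(x^\eq_\nei)\big]\label{eq:s1}\\
&\le f(x^\eq)+\sum_iU_i(x_i^\opt,x^\eq_\nei)\label{eq:s2}\\
&\le f(x^\eq)+\sum_iU_i(x_i^\eq,x^\eq_\nei)\label{eq:s3}\\
&\le(1+\sigma(G))f(x^\eq).\label{eq:s4}
\end{align}
As in \cite{Vetta,GBM}, \eqref{eq:s1} uses monotonicity and submodularity, \eqref{eq:s2} uses 1) of Definition~\ref{def:game}, and \eqref{eq:s3} uses the equilibrium condition. Step \eqref{eq:s4} is Lemma~\ref{lem:reduce}. With \eqref{eq:known}, this gives both lower bounds.

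For the upper bounds, let $\rho(i,T)\ge0$ be nonincreasing in $T$, with $\rho(i,\{i\})=1$ and $\sum_{i\in T}\rho(i,T)\le1$. Let $S=\{r_0,\dots,r_n\}$. Let $f$ be additive, where $r_0$ has value $1$ and $r_i$ has value $v_i=\rho(i,\cnei)$. Fix an agent $j$ with $\mathcal{N}_j\ne\emptyset$, and set
\[
X_j=\{\{r_0\},\{r_0,r_j\}\},\qquad X_i=\{\{r_0\},\{r_i\}\}\ \ (i\ne j).
\]
Writing $T_0=\{i\in T:x_i=\{r_0\}\}$, define
\[
U_i(x_T)=\begin{cases}
\rho(i,T_0)&\text{if }x_i=\{r_0\},\\
v_i&\text{if }x_i=\{r_i\},\\
v_j+\mathbf{1}[T_0=\emptyset]&\text{if }x_i=\{r_0,r_j\}.
\end{cases}
\]
An agent that alone covers an element receives its full value, no element pays out more than its value, and $T_0$ grows with $T$. The game is therefore in $\Hc$, and it is in $\Hb$ if $\rho$ is regular.

When all agents select $\{r_0\}$, both actions of agent $i$ have utility $v_i$. For $i=j$ this uses $\mathcal{N}_j\neq\emptyset$. This profile is thus an equilibrium with welfare $1$, while the optimum is $1+\sum_iv_i$. Choosing $\rho$ optimal in \eqref{eq:sigma} proves \eqref{eq:exactb}.

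For \eqref{eq:exactc}, let $z$ attain $\alpha^*(\bar G)$. Set $\rho(i,\{i\})=1$, and $\rho(i,T)=z_i\mathbf{1}[T\subseteq\cnei]$ for $|T|\ge2$. The agents $i\in T$ with $T\subseteq\cnei$ form a clique of $\bar G$, so the shares sum to at most $1$. Since $v_i\ge z_i$, the optimum is at least $1+\alpha^*(\bar G)$.
\hfill$\blacksquare$

\smallskip
Steps \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} hold at every profile. By taking expectations as in \cite{Roughgarden}, the guarantee $1/(1+\sigma(G))$ also holds for mixed equilibria, which always exist.

\section{The Benefit of Budget Balance}

We now construct graphs on which $\sigma(G)$ is far below $\alpha^*(\bar G)$. Fix a regular rule, and write $\rho(B,T)=\sum_{i\in B}\rho(i,T)$ for $B\subseteq T$. If $\emptyset\ne B\subseteq P$ and $O$ is disjoint from $P$, then
\begin{equation}\label{eq:mono}
\rho(B,B\cup O)\le\rho(P,P\cup O),
\end{equation}
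because the two sides equal $1-\rho(O,B\cup O)$ and $1-\rho(O,P\cup O)$.

\begin{example}
The $3$-cycle can be amplified by lexicographic products, as is done for index coding in \cite{BKL}. Let $N=\mathbb{Z}_3^k$, and let $x$ observe $y$ if $y_t=x_t+1$ at the first position $t$ where they differ. Let $P$ be the set of agents with a given prefix of length less than $k$, and $O$ the set of agents outside $P$ that they observe. Split $P$ into $B_0,B_1,B_2$ by the next symbol. By \eqref{eq:mono},
\[
\rho(B_a,B_a\cup B_{a+1}\cup O)\le\rho(B_a\cup B_{a+2},P\cup O).
\]
The three right sides sum to $2\rho(P,P\cup O)$, so $\sigma(G)\le2^k$ by induction on the prefix length. The priority rule that begins with $\{0,1\}^k$ in lexicographic order attains $2^k$. Hence $\poa(\Hc,G)=1/(1+n)$ and $\poa(\Hb,G)=1/(1+n^{\log_32})$.
\end{example}

In this example the losses at the $k$ levels multiply. The next lemma makes them add. When a group splits in two, each half is excused from observing the other half, and observes a collection of substitutes for it instead.

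\begin{lemma}\label{lem:split}
Let $\mathcal{P}_0,\dots,\mathcal{P}_k$ be partitions of $N$, with $\mathcal{P}_k$ consisting of singletons. Suppose that each part of $\mathcal{P}_{t-1}$ is either a part of $\mathcal{P}_t$ or the union of two parts of $\mathcal{P}_t$, called \emph{siblings}. For $t\ge1$, let the parts of $\mathcal{P}_t$ be grouped into $c_t$ classes, and let $Q(R)$ be the union of the parts in the class of $R$. Suppose that whenever $B$ and $R$ are siblings, every agent in $B$ observes all of $Q(R)\setminus R$. Then
\[
\sigma(G)\le|\mathcal{P}_0|+c_1+\dots+c_k.
\]
\end{lemma}

\begin{proof}
We attach to each part $B$ of each partition a set $O_B$ observed by all of its members. Such a set is disjoint from $B$, since no agent observes itself. On $\mathcal{P}_0$, let $O_B=\emptyset$. If $B\in\mathcal{P}_t$ lies in $P\in\mathcal{P}_{t-1}$, let $O_B=O_P$ when $B=P$, and let $O_B=O_P\cup(Q(R)\setminus R)$ when $B$ has a sibling $R$. In the second case $O_B$ is disjoint from $P=B\cup R$, and
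\begin{align}
\rho(B,B\cup O_B)&\le\rho(B,P\cup O_B)+\rho(R,P\cup O_B)\label{eq:t1}\\
&\le\rho(B,P\cup O_P)+\rho(R,Q(R)).\label{eq:t2}
\end{align}
Here \eqref{eq:t1} is \eqref{eq:mono}, and \eqref{eq:t2} is regularity, since $P\cup O_B$ contains both $P\cup O_P$ and $Q(R)$.

Let $\Phi_t=\sum_{B\in\mathcal{P}_t}\rho(B,B\cup O_B)$. The first terms in \eqref{eq:t2}, together with the terms of the unsplit parts, sum to $\Phi_{t-1}$. The second terms sum to at most $1$ over each class. Hence $\Phi_t\le\Phi_{t-1}+c_t$. Finally, $\Phi_0=|\mathcal{P}_0|$, and $\sum_i\rho(i,\cnei)\le\Phi_k$ by regularity.
\end{proof}

\subsection{Graphs Without Reciprocal Edges}

If $G$ has edges but none is reciprocal, then $\poa(\Hc,G)=1/(n+1)$, however many agents each agent observes. With budget balance, one-way links can be nearly as useful as any links.

\begin{theorem}\label{thm:sparse}
For every integer $k\ge2$ there is a graph $G$ without reciprocal edges, on some number $n$ of agents, in which each agent observes exactly $\Delta=(k-1)2^k+1$ others and
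\begin{equation}
\sigma(G)\le\frac{n\log^2\Delta}{\Delta}.
\end{equation}
Conversely, $\sigma(G)\ge n/(\Delta+1)$ for every $n$-node graph in which each agent observes at most $\Delta$ others.
\end{theorem}

The gain $\poa(\Hb,G)/\poa(\Hc,G)$ on these graphs is $\Omega(\Delta/\log^2\Delta)$. Since $\alpha^*(\bar G)\le n$, the converse limits the gain to $\Delta+1$. The construction is sparse: $n$ is much larger than $\Delta$.

\begin{proof}
The converse follows from the uniform rule. For the construction, let $v$ range over the binary strings of lengths $1,\dots,k$, and let $\bar v$ be $v$ with its last bit flipped. Put
\[
Z=\prod_v\{1,\dots,2^{|v|}\},\qquad N=Z\times\{0,1\}^k.
\]
Agent $(z,x)$ observes $(z',y)$ if $z$ and $z'$ differ in exactly one coordinate $v$, the string $y$ begins with $v$, and $x$ begins with $\bar v$. The pair $\{z,z'\}$ determines $v$, so no edge is reciprocal. Each agent observes $\sum_{t=1}^k(2^t-1)2^{k-t}=\Delta$ others.

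For $|v|=t$, let the part $(z,v)$ of $\mathcal{P}_t$ consist of the agents $(z,y)$ with $y$ beginning with $v$. Using the empty string for $t=0$ gives $|\mathcal{P}_0|=|Z|$. For $t\ge1$, put $(z,v)$ and $(z',v)$ in one class if $z$ and $z'$ agree outside coordinate $v$. There are $2^t|Z|$ parts and each class has $2^t$ of them, so $c_t=|Z|$. The edges are exactly those required by Lemma~\ref{lem:split}, which gives
\[
\sigma(G)\le(k+1)|Z|=\frac{(k+1)n}{2^k}\le\frac{k^2n}{\Delta}\le\frac{n\log^2\Delta}{\Delta}.
\]
\end{proof}

\subsection{Undirected Graphs}

One might suspect that budget balance helps only because \eqref{eq:known} ignores one-way links. In fact the gain can be $n^{1-o(1)}$ when every link is reciprocal.

\begin{theorem}\label{thm:dense}
For all sufficiently large $n$ and all $g$ with $(\log n)^{40}\le g\le n$, there is an undirected graph $G$ on $n$ nodes with
\begin{equation}
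\sigma(G)\le g\qquad\text{and}\qquad\alpha^*(G)\ge n^{1-800/\log g}.
\end{equation}
In particular, for $g=(\log n)^{40}$,
\begin{align*}
\poa(\Hc,G)&\le n^{-1+20/\log\log n},\\
\poa(\Hb,G)&\ge1/\big(1+(\log n)^{40}\big).
\end{align*}
\end{theorem}

The proof appears in Appendix~\ref{app:dense}. The agents are leaves of a single binary tree, and the classes of Lemma~\ref{lem:split} come from a random coloring of its nodes. Most of the work goes into showing that the resulting graph has no large clique. The constants have not been optimized.

Theorem~\ref{thm:dense} conflicts with one statement in the literature. Theorem~1 of \cite{GAHM} asserts that the efficiency of the greedy algorithm on an acyclic graph lies between $1/(1+\alpha^*)$ and $1/\alpha^*$, where cliques ignore edge directions. If the edges of our graph are oriented by agent index, the greedy outcomes are the equilibria of \eqref{eq:priority}, so their efficiency far exceeds $1/\alpha^*$. The argument for the upper bound in \cite{GAHM} assumes that the clique constraints suffice for each action to keep its full value against an entire in-neighborhood. This can fail when the in-neighborhood is not a clique. The lower bound in \cite{GAHM} is unaffected, and we use neither.

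\section{A Bound on the Benefit}

This section shows that a small share number forces structure on the graph.

\begin{theorem}\label{thm:limit}
Let $G$ have $n$ nodes, and write $\sigma=\sigma(G)$. If $G$ is undirected, then
\begin{equation}\label{eq:limit}
\alpha^*(G)\le3\,n^{1-1/(2\log(6\sigma))}.
\end{equation}
If $G$ has no reciprocal edges, then $\sigma\ge2^{\sqrt{\log n}}/6$.
\end{theorem}

By \eqref{eq:limit}, the term $800/\log g$ in Theorem~\ref{thm:dense} has the correct order. The second statement shows that a guarantee of $1/\mathrm{polylog}(n)$ for all of $\Hb$ requires some reciprocal links.

The proof finds a large complete bipartite pattern in every large set of agents. Otherwise one could build a welfare function that violates Lemma~\ref{lem:reduce}. That function is in the spirit of the expander-based matroids of Balcan and Harvey \cite{BH}, and the recursion that follows is that of Erd\H{o}s and Hajnal \cite{EH}.

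\begin{proof}
Let $Y\subseteq N$ with $|Y|\ge6\sigma$, and let $s=\lceil|Y|/(3\sigma)\rceil-1$. Then $|Y|/(6\sigma)\le s<|Y|/(3\sigma)$. We claim that $Y$ contains sets $A$ and $B$ of size $s$ such that every agent in $A$ observes all of $B$.

Suppose not. For $A\subseteq Y$, let $E(A)=\bigcup_{i\in A}(Y\setminus\nei)$. Then $A\subseteq E(A)$, and $|Y\setminus E(A)|<s$ whenever $|A|\ge s$. For $T\subseteq Y$, define
\begin{align*}
\varphi(T,A)&=3s-|A|+|T\cap E(A)|,\\
f(T)&=\min\Big\{|T|,\ \min_{A\subseteq Y,\,|A|\le2s}\varphi(T,A)\Big\}.
\end{align*}
The function $f$ is normalized and nondecreasing, each element adds at most $1$ to it, and $f(Y)\le3s$. If $s\le|A|\le2s$, then $\varphi(T,A)>|T|$. So whenever $f(T)<|T|$, the minimum is attained at a set $A$ with $|A|<s$.

To check submodularity, take $T,T'\subseteq Y$. If $f(T)=|T|$, then
\begin{align*}
f(T\cap T')+f(T\cup T')&\le|T\cap T'|+f(T')+|T\setminus T'|\\
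&=f(T)+f(T').
\end{align*}
The case $f(T')=|T'|$ is symmetric. Otherwise there are minimizers $A,A'$ for $T,T'$ with $|A\cup A'|<2s$. Counting element by element gives
\begin{multline*}
\varphi(T\cup T',A\cap A')+\varphi(T\cap T',A\cup A')\\
\le\varphi(T,A)+\varphi(T',A'),
\end{multline*}
since $E(A\cap A')\subseteq E(A)\cap E(A')$ and $E(A\cup A')=E(A)\cup E(A')$. Thus $f$ is submodular.

Next, fix $i\in Y$ and let $T=\nei\cap Y$. We show that $f(T)\le f(T\cup\{i\})-1$. This is clear if $f(T\cup\{i\})=|T|+1$. Otherwise, let $A$ be a minimizer for $T\cup\{i\}$ with $|A|<s$. If $i\in A$, then $\varphi(T,A)=\varphi(T\cup\{i\},A)-1$. If $i\notin A$, then $T\cap E(\{i\})=\emptyset$ gives
\[
\varphi(T,A\cup\{i\})=\varphi(T,A)-1\le\varphi(T\cup\{i\},A)-1.
\]

Now let $x_i=\{i\}$ for $i\in Y$ and $x_i=\emptyset$ otherwise, and use the utilities \eqref{eq:priority}. By 1) of Definition~\ref{def:game}, $U_i(x_\cnei)\ge1$ for every $i\in Y$. Lemma~\ref{lem:reduce} then gives $|Y|\le3s\sigma<|Y|$, a contradiction. This proves the claim.

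Call a sequence of agents a \emph{chain} if each observes all earlier ones. The sets $A$ and $B$ of the claim are disjoint, and a chain in $B$ followed by a chain in $A$ is a chain. By induction on $j$, every set of at least $(6\sigma)^j$ agents contains a chain of length $2^j$.

If $G$ is undirected, chains are cliques. Take $j=\lfloor\log n/(2\log(6\sigma))\rfloor$, and remove cliques of size $2^j$ until fewer than $\sqrt n$ agents remain. Counting the remaining agents as singletons, we have covered $N$ by at most $n/2^j+\sqrt n$ cliques. This number bounds $\alpha^*(G)$, and \eqref{eq:limit} follows.

If $G$ has no reciprocal edges, take a chain of length $2^j$ with $j=\lfloor\log n/\log(6\sigma)\rfloor$. No member observes a later one. The priority rule that begins with this chain in reverse therefore shows $\sigma\ge2^j$. Hence $\log^2(6\sigma)\ge(j+1)\log(6\sigma)>\log n$.
\end{proof}

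\section{Conclusion}

The known guarantee for consistent valid utility games cannot be improved on any graph with an edge. Once the utilities are also budget balanced, the exact guarantee on such graphs is given by the share number, and on some graphs it is larger by a factor $n^{1-o(1)}$. The improvement holds for all budget-balanced consistent utilities at once, so it does not require the designer to know the graph.

Some questions remain. We do not know whether $\alpha^*(\bar G)$ can be unbounded while $\sigma(G)$ stays bounded, or whether graphs without reciprocal edges can have $\sigma(G)=n^{o(1)}$. The factor $\log^2\Delta$ in Theorem~\ref{thm:sparse} may also be improvable.

\appendix

\subsection{Proof for Theorem~\ref{thm:dense}}\label{app:dense}

Let $k=\lceil\log n\rceil+1$, and let $\lambda$ be the largest even integer that is at most $(\log g)/18$. For large $n$ we have $64<k\le1.1\log n$ and $2\le(\log g)/19\le\lambda\le k$. Set
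\[
M=k^{15},\qquad L=2kM^28^\lambda,\qquad b=\lceil\log k\rceil.
\]
We will use Hansel's lemma \cite{Hansel}: if the edges of the complete graph on $m$ vertices are covered by complete bipartite subgraphs, then the numbers of vertices of those subgraphs sum to at least $m\log m$.

\smallskip
\noindent\textbf{Step 1: the coloring.}
In the binary tree of depth $k$, call the strings of length $k$ \emph{leaves} and the shorter strings \emph{nodes}. Give each node an independent uniform color from $\{1,\dots,L\}$. The \emph{label} of a node is the pair formed by its length and its color. A \emph{subtree} is a connected set $D$ of nodes. Its \emph{excess} $e(D)$ is $|D|$ minus the number of distinct labels in $D$.

Call a node \emph{bad} if it is the top of a subtree with $|D|\le M$ and $e(D)>|D|/\lambda$. There are at most $4^d$ subtrees of size $d$ with a given top. Fix one, with $d\le M$, and reveal its colors one at a time. Each node repeats an earlier label with conditional probability at most $M/L$. With $q=\lfloor d/\lambda\rfloor+1$, the excess is therefore at least $q$ with probability at most $2^d(M/L)^q$. Since $d<q\lambda$,
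\[
8^d(M/L)^q\le(8^\lambda M/L)^q\le\frac1{2kM}.
\]
Summing over $d\le M$, each node is bad with probability at most $1/(2k)$. A leaf has $k$ proper prefixes, so with probability at least $1/2$ none of them is bad.

Fix a coloring with at least $2^{k-1}\ge n$ such leaves, and let $N$ consist of $n$ of them. Every subtree made of prefixes of members of $N$ then satisfies
\begin{equation}\label{eq:excess}
e(D)\le|D|/\lambda\qquad\text{if }|D|\le M.
\end{equation}

\smallskip
\noindent\textbf{Step 2: the graph.}
Say that $x,y\in N$ are \emph{linked at depth $t$} if their prefixes of length $t$ are distinct and have the same label, and $x_{t+1}\ne y_{t+1}$. Let $G$ join $x$ and $y$ if they are linked at some depth.

Let $\mathcal{P}_t$ partition $N$ by prefixes of length $t$. For $t\ge1$, write such a prefix as a node $u$ followed by a bit $a$, and classify it by the color of $u$ and the value of $a$. The hypothesis of Lemma~\ref{lem:split} holds with $c_t\le2L$. Therefore, for large $n$,
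\[
\sigma(G)\le1+2kL\le5k^{32}g^{1/6}\le g.
\]

It remains to show that every clique $K$ of $G$ satisfies
\begin{equation}\label{eq:clique}
|K|\le2^{38k/\lambda}.
\end{equation}
Indeed, the constant vector $z_i=2^{-38k/\lambda}$ is then feasible, so $\alpha^*(G)\ge n2^{-38k/\lambda}\ge n^{1-800/\log g}$.

\smallskip
\noindent\textbf{Step 3: cliques within a short range of depths.}
Let $1\le j\le b$. Suppose that the members of $X\subseteq N$ share a prefix of length $p<k$, and that any two are linked at a depth less than $p+j\lambda$. We claim that
\begin{equation}\label{eq:short}
|X|\le2^{4j}.
\end{equation}

If not, pass to a subset with $|X|=2^{4j}+1\le k^5$. Let $D$ consist of the nodes that are prefixes of members of $X$ and have length in $[p,p+j\lambda)$. Then $|D|\le k^6\le M$. Let $X(v)$ be the set of members of $X$ that begin with $v$. For each label in $D$, choose as its \emph{leader} a node of $D$ with that label and the largest $|X(v)|$. Call the other nodes of $D$ \emph{followers}.

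For $\theta=1,\dots,|X|$, the set $D_\theta=\{v\in D:|X(v)|\ge\theta\}$ is a subtree. It contains the leader of every label that occurs in it, so $e(D_\theta)$ is its number of followers. Summing \eqref{eq:excess} over $\theta$ gives
\begin{equation}\label{eq:follow}
\sum_{v\text{ follower}}|X(v)|\le\frac1\lambda\sum_{v\in D}|X(v)|\le j|X|.
\end{equation}

Call $u\in D$ an \emph{anchor} if $|u|-p$ is a multiple of $\lambda/2$. The anchor of $v\in D$ is its longest prefix that is an anchor. Distinct nodes with the same label have distinct anchors of equal length. Otherwise, the path between them would have fewer than $\lambda$ nodes and positive excess, contrary to \eqref{eq:excess}.

Now form the following complete bipartite graphs on $X$.
\begin{itemize}
\item For each label, take the members of $X$ that begin with a follower of that label, and split them by their next bit.
\item For each anchor $u$, put $X(u)$ on one side. On the other side, put the union of the sets $X(v)$ over the followers $v$ whose leader has anchor $u$. The two sides are disjoint by the previous paragraph.
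\end{itemize}
Any two members of $X$ are linked through two followers, or through a follower and its leader. These graphs therefore cover all pairs. Anchors occur at no more than $2j$ lengths, so by \eqref{eq:follow} the total number of vertices is at most $(j+2j+j)|X|$. Hansel's lemma gives $\log|X|\le4j$, a contradiction.

\smallskip
\noindent\textbf{Step 4: a reweighting process.}
Let $K$ be a nonempty clique, and set
\[
w=b\lambda,\qquad\eta=k^{-25},\qquad\delta=k^{-11}/2.
\]
We use iterative reweighting, in the style of \cite{Clarkson}. The process maintains a multiple $p$ of $w$, a set $K'\subseteq K$ whose members share a prefix of length $p$, and a list $\Lambda$ of labels. Initially $p=0$, $K'=K$, and $\Lambda=\emptyset$.

Let $s(y)$ be the number of proper prefixes of $y$ with a listed label. The weight of $y$ is $3^{s(y)}$, and $W$ is the total weight of $K'$. For each listed label, all members of $K'$ that pass through that label will continue with the same bit. While $p+w<k$, perform one of two moves.

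\smallskip
\emph{Descent.} If some prefix of length $p+w$ carries weight at least $\eta W$, restrict $K'$ to that prefix and increase $p$ by $w$.

\smallskip
\emph{Listing.} Otherwise, consider $2^{4b}+1\le k^5$ members of $K'$ drawn independently in proportion to weight. By \eqref{eq:short}, some two of them are always equal or linked at a depth at least $p+w$. A given pair thus has this property with probability at least $2k^{-10}$. The two are equal with probability less than $\eta$, so they are linked at a depth at least $p+w$ with probability at least $k^{-10}$.

For a label, let $a_0$ and $a_1$ be the fractions of $W$ that pass through it and continue with $0$ and with $1$. Summing over the labels of length at least $p+w$,
\[
\sum2a_0a_1\ge k^{-10},\qquad\sum(a_0+a_1)\le k.
\]
One of these labels therefore has $\min\{a_0,a_1\}\ge\delta$. It is not yet listed, since both of its sides are nonempty. Add it to $\Lambda$, and delete its lighter side from $K'$, breaking ties arbitrarily. The weight of the other side triples, so the total is now at least $(1+\delta)W$, where $W$ denotes the total before the move.

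To finish the move, delete every \emph{overloaded} $y\in K'$. This means that for some $t_y\in[p+w,k-1]$, at least $1+(t_y-p+1)/\lambda$ of the prefixes of $y$ with lengths in $[p+w,t_y]$ have listed labels.

\smallskip
\noindent\textbf{Step 5: the process ends with large weight.}
Suppose that $|\Lambda|\le k^{13}$ after the new label is added. We claim that the overloaded leaves have at most $|\Lambda|$ distinct prefixes of length $p+w$. If not, take $|\Lambda|+1$ of them with distinct such prefixes, and let $D$ be the union of their prefixes with lengths in $[p,t_y]$. This is a subtree with
\[
|D|\le\sum_y(t_y-p+1)\le M.
\]
At least $|\Lambda|+1+|D|/\lambda$ distinct nodes of $D$ have listed labels. Hence $e(D)>|D|/\lambda$, contrary to \eqref{eq:excess}.

The overloaded leaves thus have weight at most $3\eta k^{13}W\le\delta W/2$. So each of the first $k^{13}$ listings multiplies the total weight by at least $1+\delta/2\ge2^{\delta/2}$. There are at most $k/w$ descents, and together they multiply it by at least $\eta^{k/w}\ge2^{-25k/\lambda}$. The total weight starts at $|K|\ge1$ and never exceeds $6^k$. If $J\le k^{13}$ listings have occurred, it follows that
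\[
J\le\frac2\delta\Big(k\log6+\frac{25k}{\lambda}\Big)\le64k^{12}<k^{13}.
\]
The list therefore never reaches size $k^{13}$. The process stops, and at the end
\begin{equation}\label{eq:weight}
W\ge|K|\,2^{-25k/\lambda}.
\end{equation}

\smallskip
\noindent\textbf{Step 6: the final weight is small.}
At the end, $0<k-p\le w$. Applying \eqref{eq:short} with $j=\lceil(k-p)/\lambda\rceil\le2k/\lambda$ gives $|K'|\le2^{8k/\lambda}$.

Let $p_1<\dots<p_r$ be the values of $p$ at which listings occurred, so that $r\le k/w$, and put $p_{r+1}=k-w$. Every listed label has its length in one of the intervals $[p_i+w,p_{i+1}+w)$. No label with length in the $i$th interval is added after the last listing at $p_i$. A surviving leaf $y$ was not overloaded at that listing, so
\begin{align*}
s(y)&\le\sum_{i=1}^r\Big(1+\frac{p_{i+1}+w-p_i}{\lambda}\Big)\\
&\le r(1+b)+\frac k\lambda\le\frac{3k}{\lambda}.
\end{align*}
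Hence $W\le2^{8k/\lambda}3^{3k/\lambda}\le2^{13k/\lambda}$. Together with \eqref{eq:weight}, this proves \eqref{eq:clique}.

Finally, for $g=(\log n)^{40}<n$ the graph has an edge, because a graph without edges has $\sigma=n$. The two statements about the price of anarchy now follow from Theorem~\ref{thm:exact}.
\hfill$\blacksquare$

\end{document}
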